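\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the optimal rate of convergence for maxima of generalized Oppenheim random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giuliano and Hadjikyriakou proved a Fr\'echet limit theorem for the maximum $M_n$ of $n$ generalized Oppenheim random variables. Keeping their normalization, we study how small the Kolmogorov distance $d_n$ to the limit can be. We assume that the underlying distribution function $F$ is continuous, is strictly increasing on $[0,1]$, and satisfies $F(t)=\ell t+ct^2+O(t^3)$ with $\ell>0$. There are three regimes, and the uniform distribution lies in the critical one. For uniform $F$, the least value of $\limsup n^2d_n/\log n$ over all expansions is $2e^{-2}\mu$, where $\mu\in(6/\pi^2,1]$ is the value of an explicit extremal problem. We also show that the product inequalities behind the original proof guarantee, on their own, precisely the rate $\log n/\sqrt{8\ell n}$.
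\end{abstract}

\section{Introduction}

Once a sequence of normalized maxima is known to converge, it is natural to ask how fast the convergence can be. For independent and identically distributed variables this is well understood. Hall and Wellner \cite{HW} found the rate $2e^{-2}/n$ for exponential samples, and Smith \cite{S} related the rate to the second order behaviour of the tail. Rootz\'en \cite{R} showed that every exponential rate is attainable, and that anything faster forces an extreme value distribution.

\medskip\noindent
We consider this question for generalized Oppenheim random variables, in the setting of \cite{GH20,GH24}. Let $F$ be a distribution function on $[0,1]$, let $\varphi_n(h)\ge1$ and $q_n(h_1,\dots,h_n)\ge0$ be functions of positive integers, and let $(B_n)_{n\ge1}$ be random positive integers, called digits. Put
$$Q_n=q_n(B_1,\dots,B_n),\qquad L_n=\varphi_n(B_n)(1+Q_n).$$
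It is required that $B_{n+1}\ge\varphi_n(B_n)$ and that, for integers $h\ge\varphi_n(B_n)$,
\begin{equation}\label{model}
P(B_{n+1}=h\mid B_1,\dots,B_n)=F\Big(\frac{L_n}{h+\varphi_n(B_n)Q_n}\Big)-F\Big(\frac{L_n}{h+1+\varphi_n(B_n)Q_n}\Big).
\end{equation}
The generalized Oppenheim random variables and their maxima are
$$R_n=\frac{B_{n+1}+\varphi_n(B_n)Q_n}{L_n},\qquad M_n=\max_{1\le k\le n}R_k .$$
For given $F$, an \emph{expansion} is a choice of $(\varphi_n)$, $(q_n)$ and the law of $B_1$. The L\"uroth, Engel and Sylvester series have $F$ uniform, $q_n=0$ and $\varphi_n(h)=1$, $h$ and $h(h+1)$ respectively; here $B_n$ is the usual digit minus one.

\medskip\noindent
The metric theory of these classical series is presented by Galambos \cite{Ga}. For them the integer parts of the $R_n$ are independent and identically distributed, which settles the limit law of $M_n$. In the general scheme, laws of large numbers for weighted and for trimmed sums were obtained in \cite{GH20} and \cite{GH25}. Extremes were taken up by Giuliano and Hadjikyriakou in \cite{GH24}. Their Corollary 4 states that $M_n/(\ell n)$ converges to the standard Fr\'echet law if $F$ is Lipschitz and $F(t)/t\to\ell>0$ as $t\downarrow0$. The proof applies inclusion--exclusion to the product inequalities
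\begin{equation}\label{product}
\prod_{i\in I}F\Big(\frac1{x_i+1}\Big)\le P(R_i>x_i\ \text{for all } i\in I)\le\prod_{i\in I}F\Big(\frac1{x_i}\Big)\qquad(I\text{ finite},\ x_i\ge1)
\end{equation}
of their Lemma 1. At the level $\ell n/\lambda$, the resulting error bound \cite[Theorem 3(ii)]{GH24} is of order $\lambda^2e^{\lambda}/n$. We know of no earlier lower bound for the error that covers all expansions.

\medskip\noindent
Here we determine how far these results can be improved. Throughout we assume that
\begin{equation}\tag{H}
\begin{gathered}
F\text{ is continuous and strictly increasing on }[0,1],\quad F(0)=0,\quad F(1)=1,\\
F(t)=\ell t+ct^2+O(t^3)\ \text{ as }t\downarrow0,\quad\text{with }\ell>0 .
\end{gathered}
\end{equation}
We keep the normalization of \cite{GH24}, which involves no centering (see Remark \ref{centering}), and put
$$d_n=\sup_{x>0}\big|P(M_n\le x)-e^{-\ell n/x}\big|,\qquad \sigma=\frac c\ell+\frac\ell2 .$$
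Every expansion has $d_n=O(1/n)$. Our main result, Theorem \ref{main}, shows that the best rate available among all expansions is governed by $\sigma$.
\begin{enumerate}
\item[(I)] If $\sigma\notin[0,\frac12]$, the best rate is $1/n$, with an explicit constant.
\item[(II)] If $0\le\sigma<\frac12$, no expansion does better than $1/n^2$, and this rate can be reached up to a factor that grows arbitrarily slowly.
\item[(III)] If $\sigma=\frac12$, as for the uniform distribution, then
$$\min_{\text{expansions}}\ \limsup_{n\to\infty}\frac{n^2d_n}{\log n}=\frac{2\mu}{e^2\ell^2}.$$
Here $\mu$ is an absolute constant, defined in Section 3, and $6/\pi^2<\mu\le1$.
\end{enumerate}
The logarithm has a simple origin. Given the past, $R_k$ is a continuous variable rounded down to a grid of mesh $1/L_k\le1$. When $\sigma=\frac12$, rounding cancels the $1/n$ term of the error only if the mesh is close to $1$. But the grids must also be out of phase with one another at heights of order $k$, since otherwise lattice effects of order $1/n$ appear. This forces $1-1/L_k$ to be at least of order $1/k$ on average, and these defects add up to a multiple of $\log n$. The optimal expansion chooses its mesh according to the current maximum, and we prove that some dependence of this kind is necessary.

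Our second result, Theorem \ref{barrier}, concerns the method of \cite{GH24}. Among all sequences of random variables satisfying \eqref{product}, the supremum of $d_n$ is asymptotic to $\log n/\sqrt{8\ell n}$. So the rate $1/n$ cannot be deduced from \eqref{product}. The example adapts Selberg's parity example from sieve theory (see \cite[Chapter 16]{FI}). A related problem, in which intersection probabilities are known exactly but only up to a given order, was studied by Linial and Nisan \cite{LN}.

\medskip\noindent
Section 2 contains an expansion of the distribution function of $M_n$, and Section 3 studies the constant $\mu$. Theorems \ref{main} and \ref{barrier} are proved in Sections 4 and 5. Section 6 discusses their scope.

\medskip\noindent
We write $\{u\}$ for the fractional part of $u$, $\psi(u)=\frac12-\{u\}$, and $E[X;A]=E[X1_A]$. The letter $C$ denotes a constant that may change from line to line and does not depend on $n$, $k$ or $x$.

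\section{Preliminaries}

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $B_1,\dots,B_k$, and put $M_0=1$. Both $L_k$ and $M_{k-1}$ are $\mathcal F_k$-measurable. The probabilities in \eqref{model} add up to
$$F\Big(\frac{L_n}{\lceil\varphi_n(B_n)\rceil+\varphi_n(B_n)Q_n}\Big).$$
Since $F(t)<1$ for $t<1$, the number $\varphi_n(B_n)$ is almost surely an integer. Hence, given $\mathcal F_k$, the variable $R_k$ takes its values in the grid $1,\,1+1/L_k,\,1+2/L_k,\dots$, and $P(R_k\ge r\mid\mathcal F_k)=F(1/r)$ at every grid point $r$. For $x\ge1$, the first grid point larger than $x$ is $x+\theta(L_k,x)$, where
$$\theta(L,x)=\frac{\frac12+\psi(L(x-1))}{L}\in\Big(0,\frac1L\Big].$$
Therefore
\begin{equation}\label{cond}
P(R_k>x\mid\mathcal F_k)=F\Big(\frac1{x+\theta(L_k,x)}\Big),\qquad x\ge1 .
\end{equation}
Conversely, any successive choice of $\mathcal F_k$-measurable variables $L_k\ge1$ defines an expansion, with $\varphi_k=1$ and $Q_k=L_k-1$.

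For $x\ge1$, $1\le k\le n$ and real $s$ we use the notation
$$G_n(x)=P(M_n\le x),\qquad \lambda=\frac{\ell n}{x},\qquad W_k=\lambda^2e^{-\lambda(1-k/n)},$$
$$A_k^s(x)=E[\theta(L_k,x)-s;\,M_{k-1}\le x],\qquad \Delta_n^s(x)=\frac1{\ell n^2}\sum_{k=1}^nW_kA_k^s(x).$$
Note that $\lambda^2e^{-\lambda}$ attains its maximum $4e^{-2}$ at $\lambda=2$.

\begin{lemma}\label{expansion}
There is $a\in(0,\ell]$ such that the following hold for every expansion, uniformly in $x\ge1$ and $s\in[0,1]$:
\begin{enumerate}
\item[(i)] $\big(1-F(\frac1x)\big)^n\le G_n(x)\le\big(1-F(\frac1{x+1})\big)^n\le e^{-an/x}$;
\item[(ii)] $|G_n(x)-e^{-\lambda}|\le Cnx^{-2}e^{-an/x}$;
\item[(iii)] $G_n(x)-e^{-\lambda}=(s-\sigma)\dfrac{\lambda^2e^{-\lambda}}{\ell n}+\Delta_n^s(x)+O(n^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{cond} by successive conditioning, because $F(t)/t$ is bounded away from $0$ on $(0,1]$. By (H), uniformly in $x\ge1$ and $\theta\in[0,1]$,
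$$1-F\Big(\frac1{x+\theta}\Big)-e^{-\ell/x}=\frac{\ell(\theta-\sigma)}{x^2}+O(x^{-3}).$$
Together with \eqref{cond} this gives
\begin{equation}\label{step}
G_k(x)-e^{-\ell/x}G_{k-1}(x)=\frac{\ell}{x^2}A_k^\sigma(x)+O\big(x^{-3}G_{k-1}(x)\big).
\end{equation}
Multiply by $e^{-\ell(n-k)/x}$ and sum over $k$. By (i) we have $e^{-\ell(n-k)/x}G_{k-1}(x)\le Ce^{-an/x}$, so
$$G_n(x)-e^{-\lambda}=\Delta_n^\sigma(x)+O(nx^{-3}e^{-an/x}).$$
Since $|A_k^\sigma|\le CG_{k-1}$, this proves (ii). For (iii), write $A_k^\sigma=A_k^s+(s-\sigma)G_{k-1}$. By (ii),
$$e^{-\ell(n-k)/x}G_{k-1}(x)=e^{-\lambda}+O\big((x^{-1}+nx^{-2})e^{-an/x}\big).$$
The total remainder is thus $O\big((nx^{-3}+n^2x^{-4})e^{-an/x}\big)=O(n^{-2})$.
\end{proof}

\noindent
The same computation, with the constant $s\in[0,1]$ in place of $\theta(L_k,x)$, gives
\begin{equation}\label{iid}
\Big(1-F\Big(\frac1{x+s}\Big)\Big)^n-e^{-\lambda}=(s-\sigma)\frac{\lambda^2e^{-\lambda}}{\ell n}+O(n^{-2}).
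\end{equation}
The points $x<1$ contribute at most $e^{-\ell n}$ to $d_n$ and will be ignored. The next result identifies the slowest rate and gives a first lower bound.

\begin{proposition}\label{slow}
\begin{enumerate}
\item[(i)] Every expansion satisfies
$$\limsup_{n\to\infty} nd_n\le\frac{4}{e^2\ell}\max(|\sigma|,|1-\sigma|).$$
The sequence $nd_n$ converges to this bound if $L_k=1$ for all $k$. It also does so if $\sigma\ge\frac12$ and $q_k=0$ for all $k$.
\item[(ii)] Every expansion satisfies $\liminf n^2d_n>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound in (i) follows from Lemma \ref{expansion}(i) and \eqref{iid} with $s=0,1$. If all $q_k$ vanish, the $L_k$ are integers, so $m=\lfloor\ell n/2\rfloor$ lies on every grid and $P(M_n<m)=(1-F(\frac1m))^n$. If all $L_k$ equal $1$, we also have $G_n(m)=(1-F(\frac1{m+1}))^n$. Both claims of convergence now follow from \eqref{iid}.

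For (ii), fix $h$ with $P(B_1=h)>0$, let $l$ be the corresponding value of $L_1$, and let $x\in[n,n+1]$ be a point of the corresponding grid. By \eqref{cond},
$$P(M_n=x)\ge P(B_1=h)\Big(F\Big(\frac1x\Big)-F\Big(\frac1{x+1/l}\Big)\Big)\Big(1-F\Big(\frac1x\Big)\Big)^{n-1}.$$
By (H), the right side is asymptotic to a positive multiple of $n^{-2}$. Finally, $d_n\ge\frac12P(M_n=x)$.
\end{proof}

\begin{remark}
For the L\"uroth, Engel and Sylvester series we obtain $nd_n\to2e^{-2}$, the constant of \cite{HW}. These series therefore converge as slowly as the uniform $F$ allows.
\end{remark}

\section{An extremal problem}

Call a pair $(T,S)$ of real random variables \emph{admissible} if $T$ is standard exponential, $S\ge0$, and for every $t>0$ the conditional law of $\{S/t\}$ given $T>t$ is uniform on $[0,1)$. The last condition is equivalent to
\begin{equation}\label{adm}
E[e^{2\pi ijS/t};\,T>t]=0\qquad\text{for all }t>0\text{ and }j=1,2,\dots
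\end{equation}
Define
$$\mu=\inf\{E[S]:(T,S)\text{ admissible}\}.$$
In the application, $T$ will correspond to $\ell k/M_{k-1}$ and $S$ to $\ell k(L_k-1)$.

In an admissible pair, $S$ has a density. Indeed, if $N$ is a Lebesgue null set, then $P(S\in N,\,T>t)=0$ for every $t>0$.

\begin{proposition}\label{mu}
The infimum is attained, and $6/\pi^2<\mu\le1$.
\end{proposition}

\begin{proof}
For $t,y>0$ put $f_t(y)=t^{-1}(e^{-\max(y,t)}-e^{-y-t})$. This equals $e^{-y}(1-e^{-t})/t$ for $t\le y$ and $(1-e^{-y})e^{-t}/t$ for $t\ge y$. So, as a function of $t$, it decreases continuously from $e^{-y}$ to $0$. Let $S$ be standard exponential and let $P(T>t\mid S=y)=e^yf_t(y)$. For $0<y<t$, a telescoping sum gives
$$\sum_{j\ge0}f_t(y+jt)=\frac{e^{-t}}t .$$
Hence $P(T>t)=e^{-t}$ and the pair is admissible, so $\mu\le1$.

A minimizing sequence of pairs is tight. Condition \eqref{adm} passes to weak limits because $T$ has no atoms. By Fatou's lemma the infimum is attained.

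Let $(T,S)$ be a minimizer, let $\chi\ge0$ be bounded and continuous, and let $0<u\le\frac12$. Admissibility implies $P(\{S/t\}>1-u)\ge ue^{-t}$. Therefore
$$u\int_0^\infty\chi(t)e^{-t}\,dt\le E\sum_{j\ge1}\int_{S/j}^{S/(j-u)}\chi(t)\,dt .$$
The $j$th interval has length $uS/(j(j-u))\le2uS/j^2$. Dividing by $u$ and letting $u\to0$, we get by dominated convergence
\begin{equation}\label{dominate}
\int_0^\infty\chi(t)e^{-t}\,dt\le\sum_{j\ge1}j^{-2}E[S\chi(S/j)].
\end{equation}
The choice $\chi=1$ gives $\zeta(2)\mu\ge1$, that is, $\mu\ge6/\pi^2$.

Suppose that equality holds. The two measures against which $\chi$ is integrated in \eqref{dominate} are then ordered and have the same mass, so they coincide. Integrating $t^{z-1}$ against them gives
\begin{equation}\label{mellin}
\zeta(1+z)\,E[S^z]=\Gamma(z),\qquad 0<\operatorname{Re}z<1 .
\end{equation}
The quotient $\Gamma(z)/\zeta(1+z)$ is holomorphic at every real $z>-1$, since the poles at $0$ cancel and $\zeta$ has no positive real zero. By Landau's theorem, the Laplace transform of a positive measure on $[0,\infty)$ is singular at the real point of its abscissa of convergence \cite[Chapter II, Theorem 5b]{W}. Apply this to $E[S^z;S<1]$, noting that $E[S^z;S\ge1]$ is holomorphic for $\operatorname{Re}z<1$. It follows that $E[S^z]$ is holomorphic for $-1<\operatorname{Re}z<1$, and \eqref{mellin} extends to this strip. As $\Gamma$ never vanishes, $\zeta$ would have no zeros in the critical strip, which is false.
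\end{proof}

\section{The fastest rate of convergence}

We begin with two lemmas for the lower bounds. The first removes the oscillating part of $\theta$ by averaging over the level $x$.

\begin{lemma}\label{average}
For every expansion there are points $x_n$ and $x_n'$, both asymptotic to $\ell n/2$, such that $\Delta_n^0(x_n')\ge-Cn^{-2}\sqrt{\log n}$ and
$$\Delta_n^{1/2}(x_n)\le\frac{C\sqrt{\log n}}{n^2}-\frac{2+o(1)}{e^2\ell n^2}\sum_{k=1}^nE\Big[1-\frac1{L_k};\,M_{k-1}\le x_n\Big].$$
\end{lemma}

\begin{proof}
Let $J=[\ell n/2,\ \ell n/2+n/\sqrt{\log n}\,]$ and
$$\Psi_n(x)=\frac{\ell}{x^2}\sum_{k=1}^ne^{-\ell(n-k)/x}E\Big[\frac{\psi(L_k(x-1))}{L_k};\,M_{k-1}\le x\Big].$$
Fix $k$ and the values of the digits. The function $x\mapsto x^{-2}e^{-\ell(n-k)/x}1_{\{M_{k-1}\le x\}}$ is a product of three monotone functions, and its supremum and total variation on $J$ are $O(n^{-2})$. The function $\psi(L_k(x-1))/L_k$ has a primitive bounded by $1/8$. Integrating by parts, taking expectations and summing over $k$, we get $\int_J\Psi_n=O(1/n)$.

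Hence there are $x_n,x_n'\in J$ with $\Psi_n(x_n)\le Cn^{-2}\sqrt{\log n}$ and $\Psi_n(x_n')\ge-Cn^{-2}\sqrt{\log n}$. It remains to note that
$$\theta(L,x)\ge\frac{\psi(L(x-1))}L,\qquad \theta(L,x)-\frac12=\frac{\psi(L(x-1))}L-\frac12\Big(1-\frac1L\Big),$$
and that $W_k\ge\lambda^2e^{-\lambda}=4e^{-2}+o(1)$ on $J$.
\end{proof}

\noindent
The second lemma shows that, in the critical case, any improvement on the rate $1/n$ produces an admissible pair or an even larger defect in the mesh.

\begin{lemma}\label{cost}
Assume that $\sigma=\frac12$ and $nd_n\to0$. Put $\beta_k=E[1-1/L_k;\,M_{k-1}\le k\log k]$. Then
$$\liminf_{n\to\infty}\frac{\ell}{\log n}\sum_{k=1}^n\beta_k\ge\mu .$$
If in addition $L_k$ is independent of $M_{k-1}$ for every $k$, the left side is infinite.
\end{lemma}

\begin{proof}
Since $n^2\sup_{m\ge n}d_m=o(n)$, we can choose positive integers $w=w_n$ with $w=o(n)$ and $n^2\sup_{m\ge n}d_m=o(w)$. Let $\kappa$ be uniform on $\{n+1,\dots,n+w\}$ and independent of the digits. Put
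$$T_n=\frac{\ell n}{M_{\kappa-1}},\qquad S_n=\ell n\Big(1-\frac1{L_\kappa}\Big),$$
$$\mu_n=E[S_n;\,M_{\kappa-1}\le\kappa\log\kappa]=\frac{\ell n}{w}\sum_{k=n+1}^{n+w}\beta_k .$$
We claim that $\liminf\mu_n\ge\mu$.

Consider a subsequence along which $\mu_n\to\mu'<\infty$. By Lemma \ref{expansion}(ii), $T_n$ converges in law to a standard exponential variable and $P(M_{\kappa-1}>\kappa\log\kappa)\to0$. So the pairs $(T_n,S_n)$ are tight. Along a further subsequence they converge in law to a pair $(T,S)$, and $E[S]\le\mu'$ by Fatou's lemma. We show that this pair is admissible.

Fix $t>0$ and $u\in[0,1)$, and let $x=\lfloor\ell n/t\rfloor+u$. By \eqref{step},
$$G_{n+w}(x)-e^{-\ell w/x}G_n(x)=\frac{\ell}{x^2}\sum_{k=n+1}^{n+w}e^{-\ell(n+w-k)/x}A_k^{1/2}(x)+O(wx^{-3}).$$
The left side is at most $d_{n+w}+d_n=o(w/n^2)$ in absolute value. On the right, the exponential factors are $1+o(1)$ and $|A_k^{1/2}|\le\frac12$. Dividing by $\ell w/x^2$, we obtain
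\begin{equation}\label{vanish}
E\big[\theta(L_\kappa,x)-\tfrac12;\,T_n\ge\ell n/x\big]\to0 .
\end{equation}
Now $\ell n/x\to t$ and $L_\kappa-1=S_n/(\ell n-S_n)$. Since $S_n$ is tight, $L_\kappa\to1$ in probability, and
$$L_\kappa(x-1)-\big(\lfloor\ell n/t\rfloor-1+u+S_n/t\big)\to0\quad\text{in probability}.$$
For all but countably many $u$ we have $P(u+S/t\in\mathbb Z)=0$. For these $u$, the continuous mapping theorem turns \eqref{vanish} into
$$E[\psi(u+S/t);\,T>t]=0 .$$
Multiply by $e^{-2\pi iju}$ and integrate over $u$. Since $\int_0^1\psi(u+v)e^{-2\pi iju}du=e^{2\pi ijv}/(2\pi ij)$, we get \eqref{adm}. Thus $\mu'\ge\mu$, and the claim is proved.

Suppose that $L_k$ and $M_{k-1}$ are independent for every $k$. Then $T_n$ and $S_n$ are conditionally independent given $\kappa$, and $P(T_n\ge t\mid\kappa)\to e^{-t}$ uniformly in $\kappa$. So $T$ and $S$ are independent, and \eqref{adm} gives $E[e^{2\pi iS/t}]=0$ for all $t>0$. This is impossible for large $t$. Hence $\mu_n\to\infty$ in this case.

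Finally, define $n_{i+1}=n_i+w_{n_i}$. Then $n_{i+1}/n_i\to1$ and
$$\ell\sum_{k=n_i+1}^{n_{i+1}}\beta_k=\mu_{n_i}\frac{w_{n_i}}{n_i}\ge\mu_{n_i}\log\frac{n_{i+1}}{n_i}.$$
Summing over $i$ proves both assertions.
\end{proof}

\noindent
For the constructions we would like to prescribe the joint law of $M_{k-1}$ and $L_k$. However, $L_k$ must be a function of the digits, so no outside randomization is allowed. The next lemma extracts the required randomness from a few steps with a very fine grid.

\begin{lemma}\label{realize}
Let $T$ be standard exponential, and let $\Lambda_1,\Lambda_2,\ldots\ge1$ be random variables on the same space, each with an atomless law. Fix $s\in[0,1]$ and a sequence $\omega_n\to\infty$, and put
$$A_k^*(x)=E\Big[\theta(\Lambda_k,x)-s;\,T>\frac{\ell k}{x-1}\Big].$$
Then there are an expansion and sets $\mathcal K_n$ of cardinality $o(\omega_n)$ such that
$$|A_k^s(x)-A_k^*(x)|\le C\big(k^{-2}+x^{-1}e^{-ak/(2x)}\big)$$
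whenever $k\le n$, $k\notin\mathcal K_n$ and $2\le x\le n^2$.
\end{lemma}

\begin{proof}
Choose an infinite set $\mathcal N$ of positive integers containing $1$, and numbers $\xi_k\ge2$. If $\mathcal N$ is sparse enough and $\xi_k$ grows fast enough, then
$$\mathcal K_n=\{k\le n:\ k\in\mathcal N\text{ or }\xi_k<n^2\}$$
has $o(\omega_n)$ elements.

We first discretize $\Lambda_k$. Let $\Lambda_k'=\min(r,\lfloor r\Lambda_k\rfloor/r)$ with $r$ a positive integer. If $2\le x\le\xi_k$, the function $\theta(\cdot,x)$ has at most $b\xi_k$ jumps in $[1,b]$, and between the jumps its derivative is bounded by $\xi_k$. So, for $r\ge b$,
$$E|\theta(\Lambda_k,x)-\theta(\Lambda_k',x)|\le P(\Lambda_k>b)+\frac{\xi_k}r+b\xi_k\sup_yP\Big(y\le\Lambda_k\le y+\frac1r\Big).$$
Choose $b$ and then $r$, depending on $k$, so that the right side is at most $k^{-2}$. Let $\nu_k$ be the number of values of $\Lambda_k'$.

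We take $B_1=1$ and define $L_k$ inductively. For $k\in\mathcal N$, let $L_k$ be a constant so large that every atom of $\mathcal F_{k+1}$ has probability at most $i^{-4}/\nu_i$, for all $i$ between $k$ and the next element of $\mathcal N$. This is possible because $F$ is uniformly continuous. Consequently, for each $k\notin\mathcal N$, the atoms of $\mathcal F_k$ have probability at most $k^{-4}/\nu_k$.

Now let $k\notin\mathcal N$. The function $G_{k-1}$ is already determined. The variable
$$M'=\inf\{x:G_{k-1}(x)\ge e^{-T}\}$$
has the same law as $M_{k-1}$. By cutting at quantiles, partition $[1,\infty)$ into at most $2k^2+1$ intervals, each of which is a single point or has probability at most $k^{-2}$ under this law.

For each such interval $I$, lay the countably many atoms of $\mathcal F_k$ contained in $\{M_{k-1}\in I\}$ end to end, as segments whose lengths are their probabilities. They fill a segment of length $P(M'\in I)$. Divide the same segment into consecutive pieces of lengths $P(M'\in I,\Lambda_k'=l)$, one for each value $l$. Set $L_k=l$ on the atoms whose left endpoint lies in the piece belonging to $l$. Then
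$$\big|P(M_{k-1}\in I,\,L_k=l)-P(M'\in I,\,\Lambda_k'=l)\big|\le k^{-4}/\nu_k .$$
This completes the definition of the expansion.

The interval $[1,x]$ consists of whole members of the partition and part of at most one further member, which has probability at most $k^{-2}$. Since $|\theta-s|\le1$, for $2\le x\le\xi_k$ we obtain
\begin{align*}
A_k^s(x)&=E[\theta(\Lambda_k',x)-s;\,M'\le x]+O(k^{-2})\\
&=E[\theta(\Lambda_k,x)-s;\,M'\le x]+O(k^{-2}).
\end{align*}
Finally, $M'\le x$ if and only if $e^{-T}\le G_{k-1}(x)$. This event differs from $\{T>\ell k/(x-1)\}$ by an event of probability $|G_{k-1}(x)-e^{-\ell k/(x-1)}|$. By Lemma \ref{expansion}(ii), that probability is at most
$$Cx^{-1}(1+k/x)e^{-ak/x}\le Cx^{-1}e^{-ak/(2x)},$$
which gives the stated bound.
\end{proof}

\begin{proposition}\label{construct}
Let $I_n=[an/(3\log n),\,n^2]$.
\begin{enumerate}
\item[(i)] If $0\le s<\frac12$ and $\omega_n\to\infty$, some expansion satisfies $\sup_{I_n}|\Delta_n^s|=o(\omega_n/n^2)$.
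\item[(ii)] Some expansion satisfies $\displaystyle\sup_{I_n}|\Delta_n^{1/2}|\le\Big(\frac{2\mu}{e^2\ell^2}+o(1)\Big)\frac{\log n}{n^2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
All estimates below are uniform in $x\in I_n$, where $\lambda\le C\log n$. Note that
\begin{equation}\label{damp}
W_ke^{-ak/(2x)}\le\lambda^2e^{-a\lambda/(2\ell)} .
\end{equation}
In particular $W_kG_{k-1}(x)\le C$. For $s=0$ it therefore suffices to take $L_k=2^k$: then $0\le A_k^0\le2^{-k}G_{k-1}$, so $\Delta_n^0=O(n^{-2})$.

In the other cases we use Lemma \ref{realize}. The expansion that it provides satisfies
\begin{equation}\label{transfer}
\ell n^2\Delta_n^s(x)=\sum_{k=1}^nW_kA_k^*(x)+o(\omega_n).
\end{equation}
Indeed, $|A_k^s|+|A_k^*|\le Ce^{-ak/x}$, so by \eqref{damp} each $k\in\mathcal K_n$ contributes $O(1)$ to the error. Again by \eqref{damp}, the terms $x^{-1}e^{-ak/(2x)}$ contribute $O(\lambda^3e^{-a\lambda/(2\ell)})=O(1)$ in total. The terms $k^{-2}$ also contribute $O(1)$, since $W_k\le C$ for $k\le n/2$ and $W_k\le C\log^2n$ for all $k$.

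Let $0<s<\frac12$. Take $\Lambda_k=\Lambda$ independent of $T$ and uniform on $[1,b]$, with $b>1$ chosen so that $E[1/\Lambda]=2s$. Integration by parts gives
$$E[\theta(\Lambda,x)-s]=E[\psi(\Lambda(x-1))/\Lambda]=O(1/x).$$
So $|A_k^*(x)|\le Cx^{-1}e^{-\ell k/x}$, and the sum in \eqref{transfer} is $O(\lambda^3e^{-\lambda})=O(1)$. This proves (i).

For (ii), let $(T,S)$ be an admissible pair with $E[S]=\mu$. Take $s=\frac12$, $\omega_n=\log n$ and $\Lambda_k=1+S/(\ell k)$. With $t=\ell k/(x-1)$ we have $\Lambda_k(x-1)=x-1+S/t$, and so
$$\theta(\Lambda_k,x)-\tfrac12=\psi(x+S/t)-\big(1-1/\Lambda_k\big)\big(\tfrac12+\psi(x+S/t)\big).$$
By admissibility, the first term has integral zero over $\{T>t\}$. Therefore
\begin{equation}\label{ideal}
|A_k^*(x)|\le\frac1{\ell k}E\big[S\big(\tfrac12+\psi(x+S/t)\big);\,T>t\big].
\end{equation}
Since $S$ has a density and a finite mean, $\sup_u|E[S\psi(u+S/t)]|\to0$ as $t\to0$. To see this, note that $\sup_u|\int f(y)\psi(u+y/t)\,dy|\to0$ when $f$ is the indicator of a bounded interval, and hence for every $f\in L^1$.

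We split $\sum_kW_k|A_k^*(x)|$ into three parts.

For $k\le n/\log^2n$ we have $t\le C/\log n$, so \eqref{ideal} gives $|A_k^*|\le(\mu/2+o(1))/(\ell k)$. Also $W_k\le4e^{-2}(1-k/n)^{-2}=4e^{-2}+o(1)$. This part is at most $(2\mu/(e^2\ell)+o(1))\log n$.

For $n/\log^2n<k\le n/2$ we have $W_k|A_k^*|\le C/k$. This part is $O(\log\log n)$.

For $k>n/2$ we have $t\ge\lambda/2$. Since $\sum_kW_k\le\lambda^2(1+n/\lambda)\le Cn\lambda$, this part is at most $C\lambda E[S;T>\lambda/2]$. That is $O(\sqrt{\log n})$ if $\lambda\le\sqrt{\log n}$, and it is $o(\log n)$ otherwise because $S$ is integrable.

Together with \eqref{transfer}, these bounds prove (ii).
\end{proof}

\begin{theorem}\label{main}
Assume \emph{(H)}.
\begin{enumerate}
\item[(i)] Let $\sigma\notin[0,\frac12]$. Every expansion satisfies
$$\liminf_{n\to\infty}nd_n\ge\frac4{e^2\ell}\operatorname{dist}\big(\sigma,[0,\tfrac12]\big),$$
and for some expansion $nd_n$ converges to this bound.
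\item[(ii)] Let $0\le\sigma<\frac12$. Every expansion satisfies $\liminf n^2d_n>0$. For every sequence $\omega_n\to\infty$, some expansion satisfies $d_n=o(\omega_n/n^2)$.
\item[(iii)] Let $\sigma=\frac12$. Every expansion satisfies
$$\limsup_{n\to\infty}\frac{n^2d_n}{\log n}\ge\frac{2\mu}{e^2\ell^2},$$
and for some expansion $n^2d_n/\log n$ converges to this bound. If $L_k$ is independent of $M_{k-1}$ for every $k$, the upper limit is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the lower bounds. For (i), combine Lemma \ref{expansion}(iii) with Lemma \ref{average}. Use $s=0$ and $x=x_n'$ if $\sigma<0$, and $s=\frac12$ and $x=x_n$ if $\sigma>\frac12$. The lower bound in (ii) is Proposition \ref{slow}(ii).

In (iii), the upper limit is infinite unless $nd_n\to0$, so assume that $nd_n\to0$. For large $n$ and $k\le n/\log^2n$ we have $k\log k\le x_n$. Lemmas \ref{expansion}(iii) and \ref{average} then give
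$$n^2d_n\ge\frac{2+o(1)}{e^2\ell}\sum_{k\le n/\log^2n}\beta_k-O(\sqrt{\log n}).$$
By Lemma \ref{cost},
\begin{equation}\label{liminf}
\liminf_{n\to\infty}\frac{n^2d_n}{\log n}\ge\frac{2\mu}{e^2\ell^2}\qquad\text{whenever }nd_n\to0,
\end{equation}
and under the independence assumption this lower limit is infinite.

For the upper bounds, let $s$ be the point of $[0,\frac12]$ nearest to $\sigma$. By Lemma \ref{expansion}(ii), $|G_n(x)-e^{-\lambda}|=O(n^{-2})$ for $x\notin I_n$. Hence Lemma \ref{expansion}(iii) gives
$$d_n\le\frac{4|s-\sigma|}{e^2\ell n}+\sup_{I_n}|\Delta_n^s|+O(n^{-2}).$$
The expansions of Proposition \ref{construct} now give the required upper bounds; if $\sigma<0$, take $\omega_n=\log n$ there. The convergence in (iii) follows from \eqref{liminf}.
\end{proof}

\section{The rate implied by the product inequalities}

Let $\mathcal C$ be the class of all sequences $X=(X_i)_{i\ge1}$ of random variables $X_i\ge1$ that satisfy \eqref{product} with $X_i$ in place of $R_i$. Define $d_n(X)$ in the same way as $d_n$. For $x\ge1$ put
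$$H(x)=\frac12\Big(F\Big(\frac1x\Big)+F\Big(\frac1{x+1}\Big)\Big),\qquad g(x)=\frac12\Big(F\Big(\frac1x\Big)-F\Big(\frac1{x+1}\Big)\Big),$$
so that the factors in \eqref{product} are $H(x_i)\mp g(x_i)$. By (H), $g$ is positive and continuous, and as $x\to\infty$
\begin{equation}\label{Hg}
H(x)=\frac\ell x+O(x^{-2}),\qquad g(x)\sim\min_{[1,x]}g\sim\frac{\ell}{2x^2}\sim\frac{H(x)^2}{2\ell}.
\end{equation}
Define $\lambda_n>0$ by $\lambda_ne^{\lambda_n}=\sqrt{2\ell n}$. Then $\lambda_n\sim\frac12\log n$, and
$$r_n:=e^{-\lambda_n}=\frac{\lambda_n^2e^{\lambda_n}}{2\ell n}\sim\frac{\log n}{\sqrt{8\ell n}}.$$
The first lemma refines the inclusion--exclusion argument of \cite[Theorem 3]{GH24}.

\begin{lemma}\label{sieve}
Uniformly in $X\in\mathcal C$, we have $d_n(X)\le(1+o(1))r_n$.
\end{lemma}

\begin{proof}
Let $N$ be the number of $i\le n$ with $X_i>x$. Assume first that $\lambda=\ell n/x\le\lambda_n+1$, and put $p=H(x)$, $g=g(x)$ and $\bar\lambda=n(p+g)$. Uniformly in this range,
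$$\bar\lambda=\lambda+o(1),\qquad ng\sim\frac{\lambda^2}{2\ell n},\qquad(1-p)^n=e^{-\lambda}+O(1/n).$$
By \eqref{product}, for $k\ge1$,
\begin{equation}\label{moments}
\Big|E\binom Nk-\binom nkp^k\Big|\le\binom nk kg(p+g)^{k-1}\le ng\frac{\bar\lambda^{k-1}}{(k-1)!}.
\end{equation}
Since $P(N=0)=\sum_k(-1)^kE\binom Nk$, we get $|P(N=0)-e^{-\lambda}|\le nge^{\bar\lambda}+O(1/n)$. For $\lambda\le\lambda_n$ this is at most $(1+o(1))r_n$.

For $\lambda_n\le\lambda\le\lambda_n+1$ we use instead the identity
$$P(N=0)+\frac{P(N=1)}{\bar\lambda}=\sum_k(-1)^k\Big(1-\frac k{\bar\lambda}\Big)E\binom Nk .$$
Let $\Pi$ be a Poisson variable with mean $\bar\lambda$. By \eqref{moments},
$$P(N=0)\le(1-p)^n+\frac{np}{\bar\lambda}(1-p)^{n-1}+nge^{\bar\lambda}\,E\Big|1-\frac{\Pi+1}{\bar\lambda}\Big|=2e^{-\lambda}+o(r_n),$$
because $nge^{\bar\lambda}=O(r_n)$ and the last expectation is $O(\lambda_n^{-1/2})$. As $P(N=0)\ge0$, it follows that $|P(N=0)-e^{-\lambda}|\le e^{-\lambda}+o(r_n)\le(1+o(1))r_n$.

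For $\lambda>\lambda_n+1$, monotonicity shows that $P(N=0)$ and $e^{-\lambda}$ both lie between $0$ and $(2e^{-1}+o(1))r_n$.
\end{proof}

\noindent
To reach this bound we tilt an independent sample in favour of an even number of exceedances of a suitable level $b$, which doubles the probability of no exceedance. The tilt must be designed so that \eqref{product} survives at all levels, including very high ones, where the two bounds are almost equal.

\begin{lemma}\label{parity}
Fix $\varepsilon\in(0,1)$ and put $\lambda=\lambda_n+\varepsilon$ and $b=\ell n/\lambda$. For all large $n$ there is a random vector $(X_1,\dots,X_n)$ in $[1,\infty)^n$ that satisfies \eqref{product} and
$$P\Big(\max_{i\le n}X_i\le b\Big)=(2+o(1))e^{-\lambda}.$$
\end{lemma}

\begin{proof}
Let $Y,Y_1,\dots,Y_n\ge1$ be independent with common tail $P(Y>x)=H(x)$ for $x\ge1$. Put $p=H(b)$, so that $np=\lambda+o(1)$. With $z$ an indeterminate, define
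$$u_z(y)=\begin{cases}\dfrac{1+zp}{1-p}&y\le b,\\[2mm]-z&y>b,\end{cases}\qquad\qquad v(y)=\begin{cases}\dfrac p{1-p}&y\le b,\\[2mm]-2H(y)/p&y>b.\end{cases}$$
Since $H$ is continuous, for $x\ge b$ we have
$$E[u_z(Y);Y>x]=-zH(x),\qquad E[v(Y);Y>x]=-H(x)^2/p .$$
In particular $E[u_z(Y)]=1$ and $E[v(Y)]=0$. Let $K=\lceil\lambda+\lambda^{2/3}\rceil$, and let $D$ be the sum of the coefficients of $z^0,\dots,z^{K-1}$ in the random polynomial
$$\mathcal P(z)=\sum_{i=1}^nv(Y_i)\prod_{j\ne i}u_z(Y_j).$$
By independence $E[D]=0$, and for a set $I$ of $k\ge1$ indices and levels $x_i\ge b$,
\begin{equation}\label{orthant}
E[D;\,Y_i>x_i\text{ for all }i\in I]=(-1)^k1_{\{k\le K\}}\Big(\prod_{i\in I}H(x_i)\Big)\sum_{i\in I}\frac{H(x_i)}p .
\end{equation}

\emph{The size of $D$.} Suppose that exactly $N$ of the $Y_i$ exceed $b$. Then
$$\mathcal P(z)=\frac{(-1)^N}{(1-p)^{n-N}}\Big((n-N)p\,z^N(1+zp)^{n-N-1}+Vz^{N-1}(1+zp)^{n-N}\Big),$$
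where $V=\sum_{i:Y_i>b}2H(Y_i)/p$ lies in $[0,2N]$. So $D=0$ if $N>K$. The sum of the coefficients of $z^0,\dots,z^j$ in $(1+zp)^m$ is $(1+p)^mP(Z_m\le j)$, where $Z_m$ is binomial with parameters $m$ and $p/(1+p)$. Hence, uniformly in $N\le K$,
$$|D|\le(1+o(1))\,e^{2\lambda}(\lambda+2N)\,P(Z_{n-N-1}\le K-N).$$
Here $Z_{n-N-1}$ has mean and variance $\lambda+o(1)$. If $N\le3\lambda^{2/3}$, then $\lambda+2N\sim\lambda$. If $3\lambda^{2/3}<N\le K$, then $\lambda+2N=O(\lambda)$, and the probability is $O(\lambda^{-1/3})$ by Chebyshev's inequality. If $N=0$, then $D$ is a constant asymptotic to $\lambda e^{2\lambda}$, because $P(Z_{n-1}\le K-1)\to1$.

Thus $\delta=1/\|D\|_\infty$ satisfies
\begin{equation}\label{delta}
\delta\sim\frac{e^{-2\lambda}}\lambda\sim e^{-2\varepsilon}\frac p{2\ell},
\end{equation}
and $\delta D=1+o(1)$ on $\{N=0\}$. Let $(X_1,\dots,X_n)$ have density $1+\delta D$ with respect to the law of $(Y_1,\dots,Y_n)$. Then
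$$P\Big(\max_{i\le n}X_i\le b\Big)=(2+o(1))(1-p)^n=(2+o(1))e^{-\lambda}.$$
It remains to verify \eqref{product}.

\emph{Levels at least $b$.} Put $\gamma(x)=e^{-\varepsilon/2}H(x)/(2\ell)$. By \eqref{delta}, $\delta H(x)/p\le e^{-\varepsilon/2}\gamma(x)$ for large $n$. If $I$ has at most $K$ elements and all $x_i\ge b$, then $\Sigma=\sum_{i\in I}\gamma(x_i)\le K\gamma(b)\to0$. So, for large $n$,
$$\prod_{i\in I}(1-\gamma(x_i))\le e^{-\Sigma}\le1-e^{-\varepsilon/2}\Sigma,\qquad\prod_{i\in I}(1+\gamma(x_i))\ge1+\Sigma .$$
Together with \eqref{orthant}, this gives
\begin{equation}\label{high}
\prod_{i\in I}H(x_i)(1-\gamma(x_i))\le P(X_i>x_i\text{ for all }i\in I)\le\prod_{i\in I}H(x_i)(1+\gamma(x_i)).
\end{equation}
If $I$ has more than $K$ elements, the probability equals $\prod_{i\in I} H(x_i)$, so \eqref{high} holds as well. By \eqref{Hg}, $H\gamma\le g$ on $[b,\infty)$ for large $n$.

\emph{Arbitrary levels.} As a function of any one coordinate, the density is constant on $[1,b]$. So, given which coordinates exceed $b$ and their values, the remaining coordinates are independent and have the law of $Y$ given $Y\le b$. For $1\le x<b$, the conditional probability of $X_i>x$ is therefore
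$$\alpha+(1-\alpha)1_{\{X_i>b\}},\qquad\text{where }\alpha=\frac{H(x)-p}{1-p}\in[0,1].$$
Expand the product of these expressions over the indices with $x_i<b$. All coefficients are nonnegative, so we may apply \eqref{high} to each term. We obtain product bounds as in \eqref{high}, in which the factor for a level $x<b$ is
$$\alpha+(1-\alpha)p(1\mp\gamma(b))=H(x)\mp(1-\alpha)p\gamma(b).$$
By \eqref{Hg}, $p\gamma(b)\le\min_{[1,b]}g$ for large $n$. This proves \eqref{product}.
\end{proof}

\begin{theorem}\label{barrier}
Assume \emph{(H)}. Then
$$\sup_{X\in\mathcal C}d_n(X)\sim\frac{\log n}{\sqrt{8\ell n}} .$$
Moreover, there is a single sequence $X\in\mathcal C$ with $\displaystyle\limsup_{n\to\infty}\frac{\sqrt{8\ell n}}{\log n}\,d_n(X)=1$.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma \ref{sieve}. Concatenating independent blocks preserves \eqref{product}, so the vector of Lemma \ref{parity} extends to a member of $\mathcal C$. For this member $d_n(X)\ge(e^{-\varepsilon}+o(1))r_n$. As $\varepsilon$ is arbitrary, the first assertion follows.

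For the second, concatenate independent vectors from Lemma \ref{parity} with parameters $\varepsilon_j\to0$, lengths $m_j$ and levels $b_j$. Put $n_j=m_1+\dots+m_j$. If $m_j$ grows fast enough, then $n_{j-1}/b_j\to0$, and all entries of the $j$th block are at most $b_j$ with probability $(2+o(1))r_{m_j}$. The same holds for all earlier entries with probability at least $1-n_{j-1}F(1/b_j)\to1$. Since $e^{-\ell n_j/b_j}\le r_{m_j}$ and $r_{n_j}\le r_{m_j}$, we get $d_{n_j}(X)\ge(1+o(1))r_{n_j}$.
\end{proof}

\section{Discussion}

Theorem 3(ii) of \cite{GH24} bounds $|P(M_n\le b)-(1-F(1/b))^n|$ by a quantity that contains the factor $(1+F(1/b))^{n-1}$. At the level $b$ of Lemma \ref{parity}, that bound is asymptotic to $2e^{\varepsilon}r_n$, while in our example the difference itself is asymptotic to $e^{-\varepsilon}r_n$. So the growing factor cannot be removed by any argument based on \eqref{product} alone. For Oppenheim variables it can be replaced by a decaying factor, as in Lemma \ref{expansion}(ii), because they also satisfy the conditional identity \eqref{cond}.

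\begin{remark}\label{centering}
Theorem \ref{main} concerns the normalization $M_n/(\ell n)$ of \cite{GH24}, and a centering changes the answer. For instance, if $L_k=2^k$, then Lemma \ref{expansion}(iii) with $s=0$ shows that the law of $(M_n-\sigma)/(\ell n)$ is within $O(n^{-2})$ of the Fr\'echet law. No normalization can improve on $n^{-2}$, since the proof of Proposition \ref{slow}(ii) exhibits an atom of that order.
\end{remark}

\begin{remark}
Two points are left open. We have characterized $\mu$ and shown that it lies in $(6/\pi^2,1]$, but we have not computed it. For $0<\sigma<\frac12$, we do not know whether the factor $\omega_n$ in Theorem \ref{main}(ii) can be replaced by a constant, giving $d_n=O(n^{-2})$.
\end{remark}

\end{document}
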